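\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\net}{\boldsymbol{s}}

\title{A short proof of the convergence bound\\ for regularized diffusion models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Taheri and Lederer bound the Kullback--Leibler error of $\ell_1$-regularized
diffusion models in terms of the sparsity of the scores. Their proof rests on an
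auxiliary reverse process and on Taylor expansions. We show that the Gaussian
logarithmic Sobolev inequality and Pythagoras' theorem can replace both. The
resulting proof is short, uses only first derivatives, and is linear instead of
quadratic in the sparsity level. The original statement needs repair, as we
demonstrate: our version restores logarithmic factors that the original proof
drops and has a nonnegative remainder in place of a signed one.
\end{abstract}

\section{Introduction}

Diffusion models turn noise into data by undoing a Gaussian noising chain one
step at a time~\cite{song,ho}. Their error has three sources:
\begin{enumerate}
\item The sampler starts from pure noise, which the forward chain never quite
reaches.
\item Each of its $T$ steps is Gaussian, while the true reverse steps are not.
\item The scores that steer these steps are estimated from $n$ samples.
\end{enumerate}
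Taheri and Lederer~\cite[Theorem~3.1]{TL} bound all three at once for an
$\ell_1$-regularized estimator, assuming that the scores are nearly $s$-sparse.
They insert a third chain, driven by sparse scores, between the true chain and
the sampler. They then expand a tilting factor to second order, match posterior
moments with lemmas from~\cite{liang}, and import a uniform bound for neural
networks from~\cite{TXL}. We ask how much of this is needed.

\paragraph{Contribution}
Our starting point is that the logarithm of the ratio between a true reverse
kernel and the sampler's kernel has a very simple gradient: it is a difference of
two scores. This leads to the following.
\begin{itemize}
\item We bound the sampling error in a few lines, without an auxiliary chain,
higher derivatives, or continuous time (Lemma~\ref{lem:sampling}).
\item We prove the required uniform bound for networks directly
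(Lemma~\ref{lem:emp}). Adding the two lemmas gives the theorem, with explicit
constants and with $s$ in place of $s^2$ (Theorem~\ref{thm:main}).
\item We determine the status of the printed statement
(Appendix~\ref{app:printed}). Taken literally it is true, but only because no
distribution meets its hypotheses. Once the hypotheses admit Gaussian data, it is
false. Theorem~\ref{thm:main} is therefore a corrected form, and
Section~\ref{sec:compare} lists the differences.
\end{itemize}

\paragraph{Paper outline}
Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:main} states the
theorem. Section~\ref{sec:tech} contains the two lemmas behind it.
Section~\ref{sec:related} traces the ideas to earlier work, and
Section~\ref{sec:conc} concludes. Appendix~\ref{app:printed} examines the printed
statement. Appendix~\ref{app:proofs} holds the complete proof and does not depend
on Appendix~\ref{app:printed}.

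\section{Preliminaries on the diffusion process and score matching}
\label{sec:prelim}

\paragraph{Notations}
We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_1$ and
$\norm{\cdot}_\infty$ for the entrywise $\ell_1$- and $\ell_\infty$-norms,
$\norm{\cdot}_0$ for the number of nonzero entries, and $v_+$ for the entrywise
positive part.

\subsection{Discrete-time diffusion process}
The forward chain starts at $X_0\sim\Q_0$ in $\R^d$ and moves by
$X_t=\sqrt{\alpha_t}X_{t-1}+\sqrt{\beta_t}Z_t$, where
$\beta_t=1-\alpha_t\in(0,1)$ and the $Z_t$ are independent standard Gaussian
vectors. Let $\bar\alpha_t:=\alpha_1\cdots\alpha_t$, let $\Q_t$ and $q_t$ be the
law and density of $X_t$, and let $\Q_{t-1|t}$ be the law of $X_{t-1}$ given
$X_t$. The score and the Fisher information are
\[
g_t:=\nabla\log q_t\qquad\text{and}\qquad J_t:=\E\norm{g_t(X_t)}^2 .
\]
Given a score estimate $f:\R^d\times\{1,\dots,T\}\to\R^d$, the sampler starts at
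$\widehat P_T:=\mathcal N(0,I_d)$ and uses the kernels
\begin{equation}\label{eq:sampler}
\widehat P_{t-1|t}(\cdot\,|\,x):=
\mathcal N\Bigl(\frac{x+\beta_t f(x,t)}{\sqrt{\alpha_t}},\,
\frac{\beta_t}{\alpha_t}I_d\Bigr).
\end{equation}
The law of its output is $\widehat P_0$.

\subsection{Score matching}
The data are i.i.d.\ tuples $\omega^i=(x^i_1,\dots,x^i_T)$, $i\le n$, with
$x_t^i\sim\Q_t$. The dependence within a tuple is arbitrary. The population and
in-sample risks of $f$ are
\[
R(f):=\frac1T\sum_{t=1}^T\E\norm{f(X_t,t)-g_t(X_t)}^2,\qquad
\widehat R(f):=\frac1T\sum_{t=1}^T\frac1n\sum_{i=1}^n
\norm{f(x^i_t,t)-g_t(x^i_t)}^2 .
\]

\section{Regularized score matching}\label{sec:main}

\subsection{The bound under $\ell_1$-regularization}
Let $\net_\Theta(x,t):=W_L(\cdots(W_0z)_+\cdots)_+\in\R^d$ be a ReLU network with
$L\ge1$ hidden layers, weights $\Theta=(W_0,\dots,W_L)\in\R^p$, and input
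$z=(x,t/T)$. Time is scaled to $(0,1]$ as in the algorithms of~\cite{TL}; feeding
in $t$ itself would change only the constant $C_x$ below. The in-sample estimator
of~\cite[Sections~3.1 and~A.3]{TL} is
\begin{equation}\label{eq:est}
(\widehat\Theta,\hat\kappa)\in
\operatorname*{arg\,min}_{\Theta\in\mathcal B_1,\ \kappa\ge0}
\bigl\{\widehat R(\kappa\net_\Theta)+r\kappa^2\bigr\},\qquad
\mathcal B_1:=\Bigl\{\Theta:\norm{\Theta}_1\le1,\
\sup_{x,t}\norm{\net_\Theta(x,t)}_1\le1\Bigr\}.
\end{equation}
Admitting $\kappa=0$ ensures that a minimizer exists and does not change the
infimum.

Put $\lambda:=c\log T$ for a constant $c>0$, and let $T$ be large enough that
$1\le\lambda\le T/4$. The schedule is required to satisfy
\begin{equation}\label{eq:schedule}
\beta_t\le\lambda/T\quad\text{for all }t,\qquad \bar\alpha_T\le1/T^2 .
\end{equation}
An example is $c=2$ and $\beta_t\equiv\lambda/T$. We make four assumptions, which
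correspond to Assumptions~3.1--3.4 of~\cite{TL}.

\begin{assumption}[Finite second moment]\label{as:moment}
$\E\norm{X_0}^2\le M$.
\end{assumption}

\begin{assumption}[Density]\label{as:density}
$\Q_0$ has a positive, continuously differentiable density $q_0$.
\end{assumption}

\begin{assumption}[Regular scores]\label{as:score}
$\E\norm{g_t(X_t)}_\infty^4\le B^4$ for $t\in\{0,\dots,T\}$.
\end{assumption}

In~\cite{TL}, one constant bounds all moments of all partial derivatives of
$\log q_t$. That forces $\norm{g_t}_\infty\le1$ everywhere, and the proof of their
Lemma~4.2 uses it in the pointwise form $\norm{g_t}_\infty\le B$.
Assumption~\ref{as:score} is weaker than this pointwise bound and admits Gaussian
data.

\begin{assumption}[Sparsity]\label{as:sparse}
There are $s\in\{1,2,\dots\}$ and positive analytic functions
$q^s_0,\dots,q^s_T$ on $\R^d$ with $\E\norm{\nabla\log q^s_t(X_t)}_0\le s$. Their
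accuracies are
$\epsilon_t:=(\E\norm{g_t(X_t)-\nabla\log q_t^s(X_t)}^2)^{1/2}$.
\end{assumption}

The input distribution enters through the constant
\begin{equation}\label{eq:Cx}
C_x:=23m,\qquad
m^2:=\max_{1\le t\le T}\E\bigl[\gamma_t(X_t)^2\norm{(X_t,t/T)}_\infty^2\bigr],
\qquad \gamma_t:=\max\{1,\norm{g_t}_\infty/B\}.
\end{equation}
Note that $m\ge1$ and $\E\gamma_t(X_t)^4\le2$. Under the pointwise bound on the
scores, $m^2\le1+M+\E\norm{Z_1}_\infty^2$. In general,
$m^4\le2\max_t\E\norm{(X_t,t/T)}_\infty^4$.

\begin{theorem}[Non-asymptotic rate for regularized diffusion models]
\label{thm:main}
Suppose that \eqref{eq:schedule} and
Assumptions~\ref{as:moment}--\ref{as:sparse} hold, and let
$r\ge r^*:=C_x\sqrt{\log(np)/n}$. With probability at least $1-1/n$, the
sampler~\eqref{eq:sampler} with $f=\hat\kappa\net_{\widehat\Theta}$ satisfies
\begin{align*}
\KL(\Q_0\|\widehat P_0)\le{}&\frac M{T^2}+\frac{2\lambda^2sB^2}{T}
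+\frac\lambda2\,C_x sB^2\sqrt{\frac{\log(np)}n}
+\frac\lambda T\sum_{t=0}^T\epsilon_t^2\\
&+\frac\lambda2\inf_{\Theta\in\mathcal B_1,\ \kappa>0}
\bigl\{\widehat R(\kappa\net_\Theta)+r\kappa^2\bigr\}.
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{proof:main}.

\subsection{Comparison with the printed statement}\label{sec:compare}
With the constant $c$ suppressed, the bound printed in~\cite[Theorem~3.1]{TL} is
\begin{equation}\label{eq:printed}
\frac M{T^2}+\frac{\max\{1,9s^2B^2\}}T+C_xs^2B^2\sqrt{\frac{\log(nTp)}n}+\Delta_T
+\inf_{\Theta,\kappa}\bigl\{(\log T)\widehat R(\kappa\net_\Theta)+r\kappa^2\bigr\}.
\end{equation}
Here $\Delta_T:=\sum_{t=1}^T\E[h_{t-1}(X_{t-1})-h_{t-1}(X^s_{t-1})]$, where
$h_t:=\log(q_t/q_t^s)$ and $X^s_{t-1}$ arises from $X_t$ by one
step~\eqref{eq:sampler} with $f(\cdot,t)=\nabla\log q^s_t$. The estimator, the
form of the threshold $r^*$, and the confidence level are the same in both
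results. For $c=2$, where $\lambda/2=\log T$, the differences are as follows.
\begin{enumerate}
\item \emph{Hypotheses.} The printed regularity assumption can never hold
(Proposition~\ref{prop:empty}), so we weaken it to Assumption~\ref{as:score}. We
also state two conditions that the proof in~\cite{TL} uses but its theorem
omits: the bound on $\bar\alpha_T$, and regularity and sparsity at $t=0$. Without
$q_0^s$, the term $\Delta_T$ is not even defined.
\item \emph{Remainder.} The term $\Delta_T$ can equal $-\infty$ and has to be
replaced (Proposition~\ref{prop:gauss}(a)). The proof in~\cite{TL} also uses that
the average accuracy is at most $1/T$, that is, $\sum_t\epsilon_t\le1$. We do not
need this condition. Under it, our remainder is at most $\lambda/T$, so that no
separate remainder is left.
\item \emph{Penalty.} In our bound, $\log T$ also multiplies $r\kappa^2$. This
factor cannot be omitted (Proposition~\ref{prop:gauss}(b)). If $r\ge r^*\log T$
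and \eqref{eq:est} is run with tuning parameter $r/\log T$, our last term is
exactly the printed infimum.
\item \emph{Other logarithms.} Our second and third terms gain a factor $s$ but
carry factors $(\log T)^2$ and $\log T$. The same logarithms arise in~\cite{TL},
where $\sum_t\beta_t^2$ is replaced by $1/T$ and $\sum_t\beta_t$ by $1$; their
Lemma~4.1 is false as a result (Proposition~\ref{prop:gauss}(c)). For
$s\ge(\log T)^2$, both of our terms are at most the printed ones. For smaller
$s$, we obtain the printed terms only up to these logarithms, and we do not
claim that the logarithms are necessary.
\end{enumerate}

\begin{remark}[Role of the dimension]
The absence of $d$ from the bound should be read with care. Integration by parts
gives $d=-\E\langle X_t,g_t(X_t)\rangle$ for $t\ge1$. By Cauchy--Schwarz and
\eqref{eq:sparse} below, $sB^2+\epsilon_t^2\ge J_t\ge d^2/(d+\bar\alpha_tM)$. At
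late times, the scores therefore cannot be both very sparse and very accurately
approximated unless $B$ is large. This limitation is inherited from the setting
of~\cite{TL}.
\end{remark}

\section{Technical results}\label{sec:tech}
The first lemma concerns sampling and involves neither networks nor sparsity.

\begin{lemma}[Sampling error]\label{lem:sampling}
Suppose that Assumptions~\ref{as:moment} and~\ref{as:density} hold, that
$J_0<\infty$, and that $\beta_t\le\beta\le1/2$ for all $t$. Then every measurable
$f$ satisfies
\[
\KL(\Q_0\|\widehat P_0)\le\bar\alpha_T(M+J_0)+\frac\beta2J_0
+\beta^2\sum_{t=0}^{T-1}J_t+\frac{T\beta}2R(f).
\]
\end{lemma}

It takes the place of Lemmas~4.1, B.1, and~B.2 of~\cite{TL} and of the results
they quote from~\cite{liang}. It is proved in Appendix~\ref{proof:sampling}.

The second lemma shows that the penalty pays for passing from $\widehat R$ to $R$.

\begin{lemma}[Empirical process]\label{lem:emp}
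Under Assumptions~\ref{as:score} and~\ref{as:sparse}, with probability at least
$1-1/n$,
\[
R(\kappa\net_\Theta)\le\widehat R(\kappa\net_\Theta)+r^*(\kappa^2+sB^2)
+\frac1T\sum_{t=1}^T\epsilon_t^2
\qquad\text{for all }\kappa\ge0,\ \Theta\in\mathcal B_1 .
\]
\end{lemma}

Because the bound is uniform in $\kappa$, no prior control of $\hat\kappa$ is
needed. It is proved in Appendix~\ref{proof:emp}.

\section{Related work}\label{sec:related}
The estimator and the form of the theorem are due to~\cite{TL}, and the idea of
letting a penalty on the scale absorb an empirical process comes
from~\cite{TXL}. We know of no other proof of the theorem. The density ratio that
we differentiate is the tilting factor of~\cite{liang}, which is expanded in a
Taylor series there and in~\cite{TL}.

The closest predecessors of Lemma~\ref{lem:sampling} are \cite{conforti}
and~\cite{reeves}, and we take the idea of a telescoping sum from them.
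Conforti, Durmus, and Gentiloni Silveri~\cite{conforti} control an exponential
integrator by the relative Fisher information of the data, using Girsanov's
theorem and It\^o calculus; see also~\cite{koike} for an approach through the
F\"ollmer process. Reeves and Pfister~\cite{reeves} give the simplest earlier
analysis that we know. They construct a comparison chain, express the divergence
through mutual information, and apply the I-MMSE relation. Their bound concerns a
different sampler and a smoothed target. Our argument treats~\eqref{eq:sampler}
and $\Q_0$ directly and needs no intermediate noise levels. For exact scores, our
one-step inequality is equivalent to a classical entropy bound that follows from
de Bruijn's identity~\cite{stam}, so what we offer is the short route rather than
a new inequality. Longer arguments can give faster rates in $T$~\cite{jiao}.

The conditional score identity that we use goes back to Stam and
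Blachman~\cite{stam,blachman}, and its companion is Tweedie's
formula~\cite{efron}. In Lemma~\ref{lem:emp}, the one-sided concentration
argument follows Maurer~\cite{maurer}, and removing layers inside an exponential
moment is the device of Golowich, Rakhlin, and Shamir~\cite{golowich}.

\section{Conclusion}\label{sec:conc}
The guarantee for regularized diffusion models is the sum of a Fisher information
bound for the sampler and a one-sided uniform bound for the risk. Sparsity enters
both through a single pointwise inequality. Since Lemma~\ref{lem:sampling} holds
for every score estimate, other regularizers require only a substitute for
Lemma~\ref{lem:emp}.

\appendix
\section{Additional results on the printed statement}\label{app:printed}
This appendix supports Section~\ref{sec:compare}. It is not used in the proof of
Theorem~\ref{thm:main}.

\begin{proposition}[The printed regularity assumption]\label{prop:empty}
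Let $t\ge1$. There are no $\Q_0$ and $B<\infty$ such that
$\E|\partial_1^k\log q_t(X_t)|^\ell\le B$ for all $k,\ell\ge1$. Hence
\cite[Assumption~3.3]{TL} is never satisfied, and \cite[Theorem~3.1]{TL}, read
literally, holds vacuously.
\end{proposition}

\begin{proof}
We argue as in Cram\'er's characterization of the normal law. Suppose the bounds
hold, and let $h(x):=\log q_t(x,0,\dots,0)$. Since $q_t$ is smooth and positive,
letting $\ell\to\infty$ gives $|h^{(k)}|\le1$ on $\R$ for all $k\ge1$. Thus $h$
extends to an entire function. The Gaussian convolution $q_t(\zeta,0,\dots,0)$ is
also entire in $\zeta$, with modulus at most $Ce^{C|\zeta|^2}$ for some $C$. It
equals $e^{h(\zeta)}$, so $\operatorname{Re}h(\zeta)\le\log C+C|\zeta|^2$. By the
Borel--Carath\'eodory inequality, $h$ is a polynomial. It is affine because
$|h'|\le1$ on $\R$. This contradicts $h(x)\to-\infty$ as $x\to\pm\infty$.
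\end{proof}

If the constant may depend on $\ell$, or if only finitely many moments are
bounded, Gaussian data qualify. They also satisfy our assumptions.

\begin{proposition}[Gaussian data]\label{prop:gauss}
Let $d=s=1$, $\Q_0=\mathcal N(0,1)$, and $\beta_t\equiv\beta=2(\log T)/T$, with
$T$ sufficiently large.
\begin{enumerate}
\item[(a)] There are analytic $q_t^s$ with $\sum_t\epsilon_t$ arbitrarily small
and $\Delta_T=-\infty$.
\item[(b)] Let $q_t^s=q_t$, so that $\Delta_T=0$. Take $r=32$ and one hidden layer
of width three. Then $\KL(\Q_0\|\widehat P_0)$ exceeds~\eqref{eq:printed} with
probability tending to one as $n\to\infty$.
\item[(c)] For exact scores,
$\sum_t\E\KL(\Q_{t-1|t}\|\widehat P_{t-1|t})\ge(\log T)^2/T$, whereas
\cite[Lemma~4.1]{TL} asserts the order $1/T$.
\end{enumerate}
\end{proposition}

\begin{proof}
Every $\Q_t$ is the law of $Z\sim\mathcal N(0,1)$, and $g_t(x)=-x$.

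(a) Put $q_t^s=q_te^{-h_t}$ with $h_1=\delta\cosh x$, $h_2=\delta x^4$, and
$h_t=0$ otherwise, where $\delta>0$. Then $\sum_t\epsilon_t=O(\delta)$. The
variable $X_1^s$ is a cubic polynomial in $X_2$ plus independent Gaussian noise,
so $\E h_1(X_1^s)=\infty$. All other expectations in $\Delta_T$ are finite.

(b) Since $r\hat\kappa^2\le\widehat R(0)\to1$, we have $\hat\kappa\le1/4$ with
probability tending to one. Networks in $\mathcal B_1$ are $1$-Lipschitz in $x$.
The mean in~\eqref{eq:sampler} then has slope at least
$(1-\beta/4)/\sqrt{1-\beta}\ge(1-\beta)^{-1/4}$, so each step multiplies the
supremum of the density by at most $(1-\beta)^{1/4}$. The density of
$\widehat P_0$ is thus at most $(2\pi T)^{-1/2}$, which gives
$\KL(\Q_0\|\widehat P_0)\ge(\log T-1)/2$.

To bound the infimum, let $a\ge1$ and $\tau=t/T$. The function
$f=(x-a\tau)_++(a\tau)_+-(x+a\tau)_+$ is $-x$ clipped to $[-a\tau,a\tau]$.
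Dividing its two layers by $10a$ and $6$ shows that $f=60a\,\net_\Theta$ with
$\Theta\in\mathcal B_1$. Moreover,
\[
\widehat R(f)\to R(f)\le\int_0^1\E(|Z|-a\tau)_+^2\,d\tau
\le\frac{\E|Z|^3}{3a}\le\frac1a .
\]
For $a=(\log T)^{1/3}$, the upper limit of~\eqref{eq:printed} as $n\to\infty$ is
therefore $O((\log T)^{2/3})$.

(c) The two kernels are Gaussian with equal means and with variances $\beta$ and
$\beta/(1-\beta)$. Each summand equals $(-\beta-\log(1-\beta))/2\ge\beta^2/4$.
\end{proof}

\section{Auxiliary results and proofs}\label{app:proofs}

\subsection{Auxiliary results}
Besides symmetrization and the chain rule for relative entropy, we use two
textbook inequalities.

\emph{Gaussian logarithmic Sobolev inequality}~\cite{gross}. If
$\nu=\mathcal N(\mu,\sigma^2I_d)$ and $\pi$ has a positive, continuously
differentiable density, then
\begin{equation}\label{eq:lsi}
\KL(\pi\|\nu)\le\frac{\sigma^2}2\,
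\E_\pi\Bigl\lVert\nabla\log\frac{d\pi}{d\nu}\Bigr\rVert^2 .
\end{equation}

\emph{Contraction principle}~\cite[Theorem~4.12]{LT}. Let $\xi_1,\dots,\xi_n$ be
independent uniform signs, let $\mathcal V\subset\R^n$ be bounded, and let the
$\phi_i:\R\to\R$ be $1$-Lipschitz with $\phi_i(0)=0$. Then, for $\theta>0$,
\begin{equation}\label{eq:contraction}
\E\exp\Bigl(\theta\sup_{v\in\mathcal V}\Bigl|\sum_i\xi_i\phi_i(v_i)\Bigr|\Bigr)
\le\E\exp\Bigl(2\theta\sup_{v\in\mathcal V}\Bigl|\sum_i\xi_iv_i\Bigr|\Bigr).
\end{equation}

We also record the only consequence of sparsity that we need. Each partial
derivative of $q_t^s$ is analytic, so it vanishes either everywhere or only on a
null set. Assumption~\ref{as:sparse} thus gives
$\norm{\nabla\log q_t^s}_0\le s$ everywhere. Splitting the coordinates along the
support of $\nabla\log q_t^s$ yields
\begin{equation}\label{eq:sparse}
\norm{g_t}^2\le s\norm{g_t}_\infty^2+\norm{g_t-\nabla\log q_t^s}^2,
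\qquad\text{and hence}\qquad J_t\le sB^2+\epsilon_t^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{proof:main}
\begin{proof}
Let $f=\hat\kappa\net_{\widehat\Theta}$. Lemma~\ref{lem:emp}, $r\ge r^*$, and the
definition~\eqref{eq:est} give, with probability at least $1-1/n$,
\[
R(f)\le\inf_{\Theta,\kappa}\bigl\{\widehat R(\kappa\net_\Theta)+r\kappa^2\bigr\}
+r^*sB^2+\frac1T\sum_{t=1}^T\epsilon_t^2 .
\]
Since $J_0\le dB^2$, we can insert this into Lemma~\ref{lem:sampling} with
$\beta=\lambda/T\le1/4$. We have $\bar\alpha_T\le T^{-2}\le\beta/4$, so
by~\eqref{eq:sparse} the other terms in that lemma sum to at most
\[
\frac M{T^2}+\frac{3\beta}4J_0+\beta^2\sum_{t=0}^{T-1}J_t
\le\frac M{T^2}+\frac{2\lambda^2sB^2}T+\beta\epsilon_0^2
+\frac\beta4\sum_{t=1}^T\epsilon_t^2 .
\]
Adding $\lambda R(f)/2$ leaves each $\epsilon_t^2$ with a coefficient of at most
$\beta$, which proves the claim.
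\end{proof}

\subsection{Proof of Lemma~\ref{lem:sampling}}\label{proof:sampling}
\begin{proof}
By data processing and the chain rule,
\begin{equation}\label{eq:chain}
\KL(\Q_0\|\widehat P_0)\le\KL(\Q_T\|\widehat P_T)
+\sum_{t=1}^T\E\KL(\Q_{t-1|t}\|\widehat P_{t-1|t}).
\end{equation}
Every reference measure on the right is Gaussian, so we apply~\eqref{eq:lsi} to
every term.

\emph{Two identities.} For $k<t$, let $a=\alpha_{k+1}\cdots\alpha_t$, and let
$\varphi$ be the density of $\mathcal N(0,(1-a)I_d)$. Then
$\nabla q_t(x)=\int q_k(y)\nabla\varphi(x-\sqrt a\,y)\,dy$. Integrating by parts,
or inserting $\nabla\varphi(w)=-w\varphi(w)/(1-a)$, gives
\begin{equation}\label{eq:cond}
\E[g_k(X_k)\,|\,X_t]=\sqrt a\,g_t(X_t),\qquad
\sqrt a\,\E[X_k\,|\,X_t]=X_t+(1-a)g_t(X_t).
\end{equation}
The integration by parts is valid when $J_k<\infty$, since $\nabla q_k$ is then
integrable. The case $k=0$ and Jensen's inequality show that all $J_t$ are
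finite.

\emph{Reverse steps.} As a function of $y$, the density of
$\Q_{t-1|t}(\cdot|x)$ is proportional to
$q_{t-1}(y)\exp(-\norm{\sqrt{\alpha_t}y-x}^2/(2\beta_t))$. That of
$\widehat P_{t-1|t}(\cdot|x)$ is proportional to
$\exp(-\norm{\sqrt{\alpha_t}y-x-\beta_tf(x,t)}^2/(2\beta_t))$. The quadratic
terms cancel in the ratio, whose logarithm has gradient
$g_{t-1}(y)-\sqrt{\alpha_t}f(x,t)$. We use 1.~inequality~\eqref{eq:lsi} with
$\sigma^2=\beta_t/\alpha_t$ and 2.~Pythagoras' theorem with the first identity
in~\eqref{eq:cond} to obtain
\begin{align*}
\E\KL(\Q_{t-1|t}\|\widehat P_{t-1|t})
&\le\frac{\beta_t}2\,
\E\Bigl\lVert\frac{g_{t-1}(X_{t-1})}{\sqrt{\alpha_t}}-f(X_t,t)\Bigr\rVert^2\\
&=\frac{\beta_t}2\Bigl(\frac{J_{t-1}}{\alpha_t}-J_t
+\E\norm{g_t(X_t)-f(X_t,t)}^2\Bigr).
\end{align*}
The bracket is nonnegative, so we may replace the prefactor by $\beta/2$. Since
$1/\alpha_t\le1+2\beta$, the sum over $t$ telescopes to at most
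$\frac\beta2\bigl(J_0+2\beta\sum_{t=0}^{T-1}J_t+TR(f)\bigr)$.

\emph{Initialization.} The two identities in~\eqref{eq:cond} combine to
$g_T(X_T)+X_T=\sqrt{\bar\alpha_T}\,\E[g_0(X_0)+X_0\,|\,X_T]$. By~\eqref{eq:lsi}
and Jensen's inequality,
\[
\KL(\Q_T\|\widehat P_T)\le\tfrac12\E\norm{g_T(X_T)+X_T}^2
\le\bar\alpha_T(J_0+M).
\]
Inserting both bounds into~\eqref{eq:chain} completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:emp}}\label{proof:emp}
\begin{proof}
We normalize the loss so that one supremum covers all scales, and we then bound
the fluctuation and the mean of that supremum. Write $P$ for the expectation over
a tuple $\omega=(x_1,\dots,x_T)$ and $P_n$ for the sample average. We may assume
$m<\infty$. By continuity, all suprema can be taken over countable sets.

\emph{Step 1: Normalization.} Let $G_t:=\norm{g_t}_\infty$ and
$H_t:=\min\{\norm{g_t}^2,sG_t^2\}\in[G_t^2,sG_t^2]$. Define
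\[
F_{\kappa,\Theta}(\omega):=\frac1T\sum_{t=1}^T
\frac{\kappa^2\norm{\net_\Theta}^2-2\kappa\langle\net_\Theta,g_t\rangle
+H_t+\kappa^2}{\kappa^2+sB^2},\qquad
S:=\sup_{\kappa\ge0,\ \Theta\in\mathcal B_1}(P-P_n)F_{\kappa,\Theta},
\]
where the $t$th summand is evaluated at $(x_t,t)$. The numerator equals
$\norm{\kappa\net_\Theta-g_t}^2+\kappa^2-e_t$ with $e_t:=\norm{g_t}^2-H_t$. Here
$P_ne_t\ge0$, and $Pe_t\le\epsilon_t^2$ by~\eqref{eq:sparse}. It therefore
suffices to show that $S\le r^*$ with probability at least $1-1/n$.

Since $\norm{\net_\Theta}_1\le1$, the numerator lies between $(\kappa-G_t)^2$ and
$3(\kappa^2+sG_t^2)$. Hence
\[
0\le F_{\kappa,\Theta}\le\Phi:=\frac3T\sum_{t=1}^T\gamma_t(x_t)^2,
\qquad P\Phi^2\le18 .
\]

\emph{Step 2: Fluctuation.} Let $S_i$ be defined like $S$, but with the summand
$F_{\kappa,\Theta}(\omega^i)/n$ deleted from $P_nF_{\kappa,\Theta}$. Let $\E_i$
denote expectation given $\omega^1,\dots,\omega^i$, and put
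$V_i:=\E_i[S_i-S]\in[0,\Phi(\omega^i)/n]$. As $S_i$ does not involve $\omega^i$,
we have $\E_iS-\E_{i-1}S=\E_{i-1}V_i-V_i$. The inequality $e^{-v}\le1-v+v^2/2$
for $v\ge0$ gives
\[
\E_{i-1}e^{\theta(\E_{i-1}V_i-V_i)}\le e^{\theta^2\E_{i-1}V_i^2/2}
\le e^{9\theta^2/n^2}\qquad\text{for }\theta>0 .
\]
Thus $\E e^{\theta(S-\E S)}\le e^{9\theta^2/n}$. By Markov's inequality,
$S\le\E S+6\sqrt{(\log n)/n}$ with probability at least $1-1/n$.

\emph{Step 3: Reduction to scalar networks.} Fix $t$. Let $\mathcal U$ be the
class of networks with the same hidden layers, one output, and weights of total
$\ell_1$-norm at most one. With $z=(x,t/T)$, $\psi_0(v,x):=\min\{v^2,1\}$, and
$\psi_j(v,x):=v\,g_{t,j}(x)/B$ for $1\le j\le d$, put
\[
A_t:=\max_{0\le j\le d}\ \sup_{u\in\mathcal U}
\bigl|(P-P_n)\psi_j(u(z),x)\bigr|,\qquad\text{where }x=x_t .
\]
The function $\norm{\net_\Theta}^2$ is the average of
$\langle\eta,\net_\Theta\rangle^2$ over $\eta\in\{\pm1\}^d$, and each
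$\langle\eta,\net_\Theta\rangle$ lies in $\mathcal U$ and is bounded by one.
Hence $|(P-P_n)\norm{\net_\Theta}^2|\le A_t$. Next, the $j$th output of
$\net_\Theta$ is $w_ju_j$ with $u_j\in\mathcal U$, where $w_j$ is the share of
row $j$ in $\norm{W_L}_1$. Since $\sum_jw_j\le1$, we get
$|(P-P_n)\langle\net_\Theta,g_t\rangle|\le BA_t$. Finally,
$\E|(P-P_n)H_t|\le sB^2/\sqrt n$ and $\kappa^2+2\kappa B\le2(\kappa^2+sB^2)$.
Together, these bounds give
\[
\E S\le2\max_t\E A_t+1/\sqrt n .
\]

\emph{Step 4: Mean.} Write $z^i=(x_t^i,t/T)$. Symmetrization gives
\[
\E A_t\le\frac2n\,\E\max_jN_j,\qquad
N_j:=\sup_{u\in\mathcal U}\Bigl|\sum_i\xi_i\psi_j(u(z^i),x_t^i)\Bigr| .
\]
Condition on the data, and set $y^i:=2\gamma_t(x_t^i)z^i$. The networks are
positively homogeneous, so $\psi_j(u(z^i),x^i_t)$ is a $1$-Lipschitz function of
$u(y^i)$ that vanishes at zero.

Let $\mathcal H_0$ be the linear forms with coefficients of $\ell_1$-norm at most
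one, and let $\mathcal H_l$ be the absolutely convex hull of
$\{h_+:h\in\mathcal H_{l-1}\}$. For a network in $\mathcal U$, the product of the
$\ell_1$-norms of the $L+1$ weight matrices is at most $(L+1)^{-(L+1)}$. Hence
$\mathcal U\subset2^{-(L+1)}\mathcal H_L$. We apply~\eqref{eq:contraction} once to
remove $\psi_j$ and $L$ times to remove the ReLU layers, using that absolutely
convex hulls do not change the suprema. The $L+1$ factors of two cancel against
$2^{-(L+1)}$, and we obtain
\[
\E_\xi e^{\theta N_j}
\le\E_\xi\exp\Bigl(\theta\Bigl\lVert\sum_i\xi_iy^i\Bigr\rVert_\infty\Bigr)
\le2(d+1)e^{\theta^2v/2},\qquad v:=\sum_i\norm{y^i}_\infty^2 .
\]
Summing over $j$, applying Jensen's inequality, and optimizing $\theta$ give
\[
\E_\xi\max_jN_j\le\sqrt{2v\log(2(d+1)^2)}\le2\sqrt{v\log p},
\]
where we used $p\ge2d+1$. Since $\E v\le4nm^2$ by~\eqref{eq:Cx}, it follows that
$\E A_t\le8m\sqrt{(\log p)/n}$. With Steps~2 and~3,
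\[
S\le\frac{16m\sqrt{\log p}+1+6\sqrt{\log n}}{\sqrt n}
\le23m\sqrt{\frac{\log(np)}n}=r^*
\]
with probability at least $1-1/n$.
\end{proof}

\end{document}
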